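# THE OPTIMALITY CERTIFICATE OF GRADIENT SAMPLING NEED NOT TEND TO ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gradient sampling algorithm with a fixed sampling radius, applied to a locally Lipschitz function on $\mathbb R^n$ that has bounded level sets and is continuously differentiable on an open set of full measure. A theorem of Kiwiel asserts that with probability 1 the algorithm either stops or drives to zero the shortest convex combination $g^k$ of its sampled gradients. We show that this assertion is false for every $n\ge2$ and all parameter values. On a convex semialgebraic function it fails with probability arbitrarily close to 1 for suitable starting points. This supplies a counterexample conjectured by Burke, Lewis and Overton. We then determine how much sampling restores the assertion: for nondecreasing, subexponentially growing sample sizes $m_k$, it holds for all such functions if and only if $m_k/\log k\to\infty$. For a constant sample size and small $\delta$, the iterations with $|g^k|\le\delta$ have density at least of order $\delta^{n^2}$ on almost every infinite run, and at most of order $\delta^{(n-1)^2}$ in one explicit example.

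**Key words.** gradient sampling, nonsmooth optimization, optimality certificate, counterexample, sample size

**AMS subject classifications.** 65K10, 90C26

## 1. Introduction

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [BLO05] minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ using gradients only at points where they exist. At the iterate $x^k$ it draws $m\ge n+1$ points from the ball of radius $\epsilon$ about $x^k$. It then finds the shortest vector $g^k$ in the convex hull of the gradients at these points and at $x^k$, and searches along $-g^k$. The number $|g^k|$ serves as an optimality certificate. It is a computable upper bound on the measure of $\epsilon$-stationarity $\rho_\epsilon(x^k)$ defined in section 2.

Suppose that $\epsilon$ is fixed and the level sets of $f$ are bounded. By [BLO05, Theorem 3.4], with probability 1 the algorithm either stops or makes $\rho_\epsilon(x^k)$ tend to zero along a subsequence. The second open question of [BLO05, section 3] asks whether $g^k$ must tend to zero as well, and conjectures that there is a counterexample. Kiwiel [Kiw07, Theorem 3.6] asserted that all cluster points are almost surely $\epsilon$-stationary and that

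$$\text{with probability 1, either the algorithm stops or } g^k\to0. \tag{1.1}$$

He concluded that the conjecture is false [Kiw07, Remark 3.7(v)]. The survey [BCL+20, section 3.1] counts the question as answered.

This paper shows that (1.1) is false and that the conjectured counterexample exists. In the plane one may take
$$f(x)=\max\{|x_1x_2|,\ |x|^2-R^2\},$$
and there is also a convex example in every dimension $n\ge2$. For starting points near a certain minimizer, with probability close to 1 the algorithm never stops, converges linearly, and has $\rho_\epsilon(x^k)=0$ for all $k$, yet $\limsup_k|g^k|>0$ (see Theorem 4.6).

We also find an exact condition under which (1.1) is restored. Let iteration $k$ use $m_k$ samples, where $\log m_k=o(k)$, and let $n\ge2$. Then (1.1) holds for all functions under consideration if and only if

$$\sum_{k}\theta^{m_k}<\infty\quad\text{for every }\theta\in(0,1) \tag{1.2}$$

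(see Corollary 4.8). Thus $m_k\sim c\log k$ is insufficient however large $c$ is, while (1.2) holds whenever $m_k/\log k\to\infty$.

For a constant sample size, we determine what remains true on almost every infinite run (see Theorem 3.3). All cluster points are indeed $\epsilon$-stationary. However, $\limsup_k|g^k|=\limsup_k|\nabla f(x^k)|$, so $g^k$ tends to zero only when the gradients at the iterates already do. For small $\delta$, the iterations with $|g^k|\le\delta$ have lower density at least of order $\delta^{n^2}$. The exponent cannot be reduced below $(n-1)^2$, even for one fixed semialgebraic function on which the iterates converge linearly (see Theorem 4.7).

Among related work, Gebken [Geb23, Appendix A] shows that a single GS iteration can be very unlikely to recognize an $\epsilon$-stationary point in high dimension. That example does not concern the limit of $g^k$. Our positive results use ideas from two other sources. The observation that a failed descent test reveals useful gradients along the search segment underlies the methods of [ZLJ+20] and [DDL+22]. The counting arguments in Lemma 3.2 come from randomized convex programming [CC06, GW01]. We know of no earlier counterexample to (1.1).

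Section 2 states the algorithm. Section 3 proves the positive results, and section 4 gives the counterexamples and locates the error in the proof of (1.1). Section 5 treats variants proposed in [Kiw07].

## 2. The gradient sampling algorithm

We assume that $f$ is locally Lipschitz and continuously differentiable on an open set $D$ of full measure. (Density of $D$ alone is not enough; see [BCL+20, section 3.1].) Let $\partial f$ be the Clarke subdifferential [Cla83] and $B(x,\epsilon)$ the closed Euclidean ball. Set
$$\partial_\epsilon f(x):=\operatorname{co}\partial f(B(x,\epsilon)),\qquad G_\epsilon(x):=\operatorname{cl}\operatorname{co}\nabla f(B(x,\epsilon)\cap D),\qquad \rho_\epsilon(x):=\operatorname{dist}(0\,|\,G_\epsilon(x)).$$
The point $x$ is *$\epsilon$-stationary* if $0\in\partial_\epsilon f(x)$. The map $\partial_\epsilon f$ has a closed graph, and $\partial f(z)\subset G_\epsilon(x)\subset\partial_\epsilon f(x)$ whenever $|z-x|<\epsilon$. We write $\operatorname{Proj}(0\,|\,G)$ for the shortest element of a compact convex set $G$.

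**Algorithm 2.1** (GS with a fixed radius).

*Step 0 (initialization).* Choose $x^1\in D$, $\epsilon>0$, $\beta,\gamma\in(0,1)$ and deterministic sample sizes $m_k\ge n+1$. Set $k:=1$.

*Step 1 (sampling).* Draw $x^{k1},\dots,x^{km_k}$ independently and uniformly from $B(x^k,\epsilon)$. Set $G_k:=\operatorname{co}\{\nabla f(x^k),\nabla f(x^{k1}),\dots,\nabla f(x^{km_k})\}$.

*Step 2 (direction finding).* Set $g^k:=\operatorname{Proj}(0\,|\,G_k)$. If $g^k=0$, stop. Otherwise, set $d^k:=-g^k/|g^k|$.

*Step 3 (line search).* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$f(x^k+td^k)<f(x^k)-\beta t|g^k|. \tag{2.1}$$

*Step 4 (updating).* If $x^k+t_kd^k\in D$, take this point as $x^{k+1}$. Otherwise, choose $x^{k+1}\in D$ with
$$f(x^{k+1})<f(x^k)-\beta t_k|g^k|,\qquad |x^k+t_kd^k-x^{k+1}|\le\epsilon. \tag{2.2}$$
Increase $k$ by 1 and return to Step 1.

For $m_k\equiv m$, this is the original method of [BLO05], with the parameters used in [Kiw07, Theorem 3.6]. Kiwiel's *revised rule* is the special case of Step 4 in which the distance in (2.2) is also at most $t_k$. Any choice in Step 4 is assumed to be measurable and independent of future samples.

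We discard the null event that some sample lies outside $D$. The vector $g^k$ satisfies
$$\langle u,g^k\rangle\ge|g^k|^2\quad\text{for all }u\in G_k. \tag{2.3}$$
Equality holds for each gradient that has positive weight in a convex combination representing $g^k$. In particular, $\langle\nabla f(x^k),d^k\rangle\le-|g^k|$, so Step 3 is well defined.

Let $\mathcal F_k$ be the history up to the moment when $x^k$ is known, before the samples of iteration $k$ are drawn. Events concerning iteration $k$ are understood to require that this iteration takes place. For events $E_k\in\mathcal F_{k+1}$, we use two standard facts [Wil91, Chapter 12], each valid with probability 1:

- **(P1)** Infinitely many $E_k$ occur if and only if $\sum_k\mathbb P(E_k\,|\,\mathcal F_k)=\infty$.
- **(P2)** $N^{-1}\sum_{k\le N}\big(1_{E_k}-\mathbb P(E_k\,|\,\mathcal F_k)\big)\to0$.

The *lower* and *upper densities* of a set $K$ of indices are the lower and upper limits of $|K\cap\{1,\dots,N\}|/N$.

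## 3. Convergence analysis

In this section the level set $S:=\{x:f(x)\le f(x^1)\}$ is bounded, and Step 4 may use any rule. Let $L$ be a Lipschitz constant of $f$ on an open ball containing $B(x,\epsilon)$ for all $x\in S$. Let $\ell$ be the largest element of $\{1,\gamma,\gamma^2,\dots\}$ not exceeding $\epsilon/2$. For $x\in S$ and $\delta\in(0,L]$, define
$$A_\delta(x):=\big\{g:\ |g|\le\delta\ \text{ or }\ f(x-\ell g/|g|)<f(x)-\beta\ell|g|\big\}.$$
If $g^k\in A_\delta(x^k)$ and $|g^k|>\delta$, then $t_k\ge\ell$, so iteration $k$ reduces $f$ by more than $\beta\ell\delta$. Since $f$ is bounded below on $S$,

$$\text{only finitely many } k \text{ satisfy both } g^k\in A_\delta(x^k) \text{ and } |g^k|>\delta. \tag{3.1}$$

Two lemmas estimate the probability that $g^k\in A_\delta(x^k)$. The first is a volume form of the integration argument in [ZLJ+20, DDL+22].

**Lemma 3.1.** *Let $x\in S$, $|g|\le L$ and $g\notin A_\delta(x)$. If $z$ is uniform on $B(x,\epsilon)$, then*
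$$\mathbb P\big(\langle\nabla f(z),g\rangle<|g|^2\big)\ \ge\ \alpha:=\frac12\Big(\frac{(1-\beta)\ell\delta}{4L\epsilon}\Big)^n. \tag{3.2}$$

*Proof.* Put $d:=-g/|g|$ and $r:=(1-\beta)\ell\delta/(4L)\le\ell/4$. The cylinder of points $x+\xi+td$ with $\xi\perp d$, $|\xi|\le r$ and $0\le t\le\ell$ lies in $B(x,\epsilon)$. For almost every such $\xi$, almost all of the corresponding segment lies in $D$. Since $g\notin A_\delta(x)$, for these $\xi$ we have
$$\int_0^\ell\big(\langle\nabla f(x+\xi+td),d\rangle+|g|\big)\,dt\ \ge\ (1-\beta)\ell|g|-2Lr\ \ge\ 2Lr.$$
The integrand is at most $2L$, so it is positive on a set of length at least $r$. It is positive exactly where $\langle\nabla f,g\rangle<|g|^2$. Hence this inequality holds on a subset of the cylinder of volume at least $\omega_{n-1}r^n$, where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$. Divide by $\omega_n\epsilon^n$ and use $\omega_n\le2\omega_{n-1}$. □

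**Lemma 3.2.** *At iteration $k$, with $m:=m_k$ and $\alpha$ given by (3.2),*

(i) $\mathbb P(g^k\notin A_\delta(x^k)\,|\,\mathcal F_k)\le\binom mn(1-\alpha)^{m-n}$;

(ii) $\mathbb P(g^k\in A_\delta(x^k)\,|\,\mathcal F_k)\ge\frac12e^{-n}\min\{1,m\alpha/(3n)\}^n$.

*Proof.* Condition on $\mathcal F_k$, and put $a:=\nabla f(x^k)$ and $A:=A_\delta(x^k)$. Extend the sampled gradients to an infinite independent, identically distributed sequence $u^1,u^2,\dots$. For a finite index set $I$, let $g_I$ be the shortest element of $P_I:=\operatorname{co}(\{a\}\cup\{u^i:i\in I\})$. With $[m]:=\{1,\dots,m\}$ we have $g^k=g_{[m]}$.

Each $I$ contains a set $J$ with $|J|\le n$ and $g_J=g_I$. If $g_I=a$, take $J=\emptyset$. Otherwise, the ray from $a$ through $g_I$ leaves $P_I$ at a point of a face of dimension at most $n-1$. By Carathéodory's theorem, that point is a convex combination of at most $n$ generators of $P_I$, which proves the claim. Note that $g_{I'}=g_I$ whenever $J\subset I'\subset I$.

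(i) If $g_{[m]}\notin A$, there is an $n$-element set $J\subset[m]$ such that $g_J\notin A$ and $\langle u^i,g_J\rangle\ge|g_J|^2$ for all $i\in[m]\setminus J$. For fixed $J$, condition on the gradients indexed by $J$. Lemma 3.1 bounds the probability of this event by $(1-\alpha)^{m-n}$. Now sum over $J$.

(ii) Let $N:=\max\{m,\lceil2n/\alpha\rceil\}$. Call $i\in[N+1]$ *critical* if $g:=g_{[N+1]\setminus\{i\}}$ satisfies $\langle u^i,g\rangle<|g|^2$. In that case $g\ne g_{[N+1]}$, so $i$ belongs to every $J\subset[N+1]$ with $g_J=g_{[N+1]}$. Hence at most $n$ indices are critical. By Lemma 3.1 and symmetry,
$$\alpha\,\mathbb P(g_{[N]}\notin A)\le\mathbb P(N+1\text{ is critical})\le n/(N+1)\le\alpha/2.$$
Thus $g_{[N]}\in A$ with probability at least $1/2$. When this happens, at least $\binom{N-n}{m-n}$ of the $m$-element sets $I\subset[N]$ have $g_I\in A$. By symmetry again,
$$\mathbb P(g_{[m]}\in A)\ge\frac12\binom{N-n}{m-n}\Big/\binom Nm=\frac12\binom mn\Big/\binom Nn\ge\frac12\Big(\frac m{eN}\Big)^n.$$
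Finally, $N\le\max\{m,3n/\alpha\}$. □

**Theorem 3.3.** *Suppose that $S$ is bounded. With probability 1, either Algorithm 2.1 stops or all of the following hold.*

(i) *Every cluster point of $\{x^k\}$ is $\epsilon$-stationary.*

(ii) *For every $\delta\in(0,L]$, the set $\{k:|g^k|\le\delta\}$ has lower density at least $c\min\{1,m\delta^n\}^n$. Here $m:=\min_km_k$, and $c>0$ depends only on $n,\beta,\gamma,\epsilon,L$.*

(iii) *If (1.2) holds, then $g^k\to0$.*

(iv) *If $\{m_k\}$ is bounded, then $\limsup_k|g^k|=\limsup_k|\nabla f(x^k)|$.*

*Proof.* (i) Fix a rational $\delta\in(0,L]$ and an open ball $O$ with rational center and radius. Apply (P1) and Lemma 3.2(ii) to the events $\{x^k\in O,\ g^k\in A_\delta(x^k)\}$. In view of (3.1), almost surely the following is true: if $O$ is visited infinitely often, then $|g^k|\le\delta$ at infinitely many of these visits. There are countably many pairs $(\delta,O)$. Hence each cluster point is the limit of a subsequence along which $g^k\to0$. Since $g^k\in\partial_\epsilon f(x^k)$ and $\partial_\epsilon f$ has a closed graph, the cluster point is $\epsilon$-stationary.

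(ii) For rational $\delta$, combine (P2), Lemma 3.2(ii) and (3.1). For other $\delta$, take rational numbers increasing to $\delta$.

(iii) Fix a rational $\delta\in(0,L]$. The bound in Lemma 3.2(i) is at most a constant times $(1-\alpha/2)^{m_k}$, which is summable by (1.2). Thus $g^k\in A_\delta(x^k)$ for all large $k$ almost surely, and (3.1) gives $\limsup_k|g^k|\le\delta$.

(iv) Since $|g^k|\le|\nabla f(x^k)|\le L$, it suffices to show that each cluster point of $\{\nabla f(x^k)\}$ is a cluster point of $\{g^k\}$. For rational $z,u\in\mathbb R^n$ and rational $\eta>0$, consider the open set
$$O:=\{x\in D:\ |x-z|<\epsilon/2,\ |\nabla f(x)-u|<\eta\}.$$
If $x^k\in O$, then $O$ has positive volume and lies in $B(x^k,\epsilon)$. All samples then fall in $O$ with a conditional probability bounded away from zero, and in that case $|g^k-u|<\eta$. By (P1), almost surely this happens infinitely often for each such set that is visited infinitely often.

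Let $(\hat x,\hat u)$ be a cluster point of the bounded sequence $\{(x^k,\nabla f(x^k))\}$. For any rational $\eta>0$, choose $z,u$ with $|z-\hat x|<\epsilon/2$ and $|u-\hat u|<\eta$. The corresponding set is visited infinitely often, so $|g^k-\hat u|<2\eta$ infinitely often. □

## 4. Counterexamples

By Theorem 3.3(iv), a counterexample needs infinite runs on which the gradients stay away from zero. We use a sharp valley whose floor consists of minimizers and whose walls tilt slightly in one direction along the floor. The tilt keeps the origin out of $G_k$. The main task is to show that the iterates do not drift to the end of the valley.

Let $n\ge2$ and $1\le q\le n-1$. Write $x=(s,y,w)\in\mathbb R\times\mathbb R^q\times\mathbb R^{n-1-q}$, and use the subscripts $s,y$ for the corresponding components of other vectors. Let $v_0,\dots,v_q\in\mathbb R^q$ be the unit vertices of a regular simplex, so that $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/q$ for $i\ne j$. The function $p(y):=\max_i\langle v_i,y\rangle$ satisfies $|y|/q\le p(y)\le|y|$. For $q=1$ it is the absolute value.

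With $R:=1+4\epsilon$, our two functions and their reference points are
$$f_1(x):=\max\{|s|\,p(y),\ |x|^2-R^2\},\qquad \bar x:=(1+2\epsilon,0,0), \tag{4.1}$$
$$f_2(x):=\max\Big\{p(y)+\sqrt{s^2+p(y)^2}+s,\ |x|-R\Big\},\qquad \bar x:=(-1-2\epsilon,0,0). \tag{4.2}$$
Both are nonnegative, locally Lipschitz and semialgebraic. They have bounded level sets and vanish at $\bar x$. The function $f_2$ is convex, because $p$ is convex and nonnegative, and $r+\sqrt{s^2+r^2}+s$ is convex in $(s,r)$ and increasing in $r\ge0$. Let $f$ be either function, and let $D$ be the largest open set on which it is continuously differentiable. By semialgebraicity, $D$ has full measure.

On $U:=B(\bar x,2\epsilon)$ we have $f(x)=\phi(s,p(y))$, where
$$\phi(s,r)=sr\ \text{ for }f_1,\qquad \phi(s,r)=r+\sqrt{s^2+r^2}+s\ \text{ for }f_2.$$
In both cases $\phi$ is smooth near the rectangle $Q:=[\bar s-2\epsilon,\bar s+2\epsilon]\times[0,2\epsilon]$, where $\bar s$ is the first coordinate of $\bar x$. On $Q$,
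$$\phi(s,0)=0,\qquad \phi_r\ge1,\qquad \phi_s\ge\kappa r^\sigma \tag{4.3}$$
for some $\kappa>0$, with $\sigma=1$ for $f_1$ and $\sigma=2$ for $f_2$. For the latter, note that $s\le-1$ and $\phi_s=r^2/(\varrho(\varrho+|s|))$, where $\varrho:=\sqrt{s^2+r^2}$. In this section, $L\ge1$ and $M>0$ denote bounds on the norms of the gradient and Hessian of $\phi$ on $Q$. Thus $f(x)\le Lp(y)$ on $U$.

The set $D\cap\operatorname{int}U$ is the union of the sectors
$$K_i:=\{x\in\operatorname{int}U:\ \langle v_i,y\rangle>\langle v_j,y\rangle\text{ for all }j\ne i\},\qquad i=0,\dots,q.$$
On $K_i$ we have $p(y)>0$ and $\nabla f=(\phi_s,\phi_rv_i,0)$, with $\phi_s>0$. Since also $0\in\partial f(\bar x)$, it follows that
$$x^k\in B(\bar x,\epsilon/2)\quad\Longrightarrow\quad g^k_s>0\ \text{ and }\ \rho_\epsilon(x^k)=0. \tag{4.4}$$
In particular, the algorithm cannot stop at such a point.

The first lemma shows that a short $g^k$ requires $q$ samples close to the floor of the valley.

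**Lemma 4.1.** *There is a constant $C$, independent of the sample sizes, such that if $x^k\in B(\bar x,\epsilon/2)$ and $\delta>0$, then*
$$\mathbb P(|g^k|\le\delta\,|\,\mathcal F_k)\le(Cm_k\delta^{q/\sigma})^q. \tag{4.5}$$
*If in addition $C\delta^{q/\sigma}<1$, then*
$$\mathbb P(|g^k|>\delta\,|\,\mathcal F_k)\ge(1-C\delta^{q/\sigma})^{m_k}. \tag{4.6}$$

*Proof.* By taking $C\ge(2q)^{q/\sigma}$, we may assume $\delta\le1/(2q)$. Suppose $|g^k|\le\delta$. Write $g^k$ as a convex combination of the gradients that generate $G_k$, and let $\Lambda_i$ be the total weight of those evaluated in $K_i$. Then
$$\frac1{2q}\ge-\langle g^k_y,v_i\rangle\ge\frac{1-\Lambda_i}q-L\Lambda_i\ge\frac1q-2L\Lambda_i,$$
so $\Lambda_i\ge1/(4qL)$ for each $i$. All these gradients have positive first coordinates, and $g^k_s\le\delta$. Hence each $K_i$ contains an evaluation point at which $\phi_s\le4qL\delta$. By (4.3), this point lies in
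$$W:=\{x:\ |y|\le q(4qL\delta/\kappa)^{1/\sigma}\}.$$
At most one of these $q+1$ points is $x^k$, so at least $q$ samples lie in $W$. For a suitable $C$, each sample lies in $W$ with conditional probability at most $C\delta^{q/\sigma}$. Both bounds follow from independence. □

The next two lemmas give a linear decrease of $f$. The first applies to any sample size but requires $q=1$. The second applies to any $q$.

**Lemma 4.2.** *Let $q=1$ and $c_0:=\beta\gamma\min\{1/L,\ \epsilon/L,\ 2(1-\beta)/M\}$. If $x^k\in B(\bar x,\epsilon/2)$ and $f(x^k)\le c_0|g^k|^2$, then $f(x^{k+1})\le(1-\beta\gamma/L)f(x^k)$.*

*Proof.* By symmetry, assume $y^k>0$. Write $g:=g^k$, $d:=d^k$ and $t:=t_k/\gamma$. Since $f\ge0$, (2.1) gives $t<c_0|g|/(\beta\gamma)$. As $|g|\le L$ and $L\ge1$,
$$t<\min\{1,\ \epsilon,\ |g|,\ 2(1-\beta)|g|/M\}. \tag{4.7}$$
Thus $t$ is a trial step that was rejected, and the segment $[x^k,x^k+td]$ lies in $U$.

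If $y^k+td_y\ge0$, then $f=\phi(s,y)$ on this segment, and
$$f(x^k+td)\le f(x^k)-t|g|+Mt^2/2<f(x^k)-\beta t|g|.$$
This contradicts the rejection. Therefore $d_y<0$ and $t|d_y|>y^k$.

Since $g_y>0$, some gradient $u$ with positive weight in $g$ has $u_y>0$, and hence $u_y\ge1$. Equality in (2.3), together with $u_sg_s>0$, gives
$$|g|^2=\langle u,g\rangle\ge g_y=|g|\,|d_y|.$$
So $|g|\ge|d_y|$, and the decrease in $f$ exceeds
$$\beta t_k|g|\ge\beta\gamma t|d_y|>\beta\gamma y^k\ge\beta\gamma f(x^k)/L.\qquad\square$$

**Lemma 4.3.** *There is a positive $\tau\le\min\{\epsilon/2,1/(2q)\}$ with the following property. If $x^k\in B(\bar x,\tau)$ and $m_k=m$, then with conditional probability at least $\pi_m:=((\tau/\epsilon)^n/(q+1))^m$,*
$$f(x^{k+1})\le\Big(1-\frac{\beta\gamma}{6qL}\Big)f(x^k).$$

*Proof.* Put $\bar r:=\phi_r(\bar s,0)\ge1$, $\bar u_i:=(0,\bar rv_i,0)$ and $\Phi_j:=\operatorname{co}\{\bar u_i:i\ne j\}$. The shortest element of $\Phi_j$ is $-\bar u_j/q$. The shortest element of a compact convex set depends continuously on the set in the Hausdorff metric. Hence there is $\eta>0$ such that, for each $j$ and each compact convex $G$ within Hausdorff distance $\eta$ of $\Phi_j$, the vector $g:=\operatorname{Proj}(0\,|\,G)$ satisfies
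$$|g|\ge\frac1{2q},\qquad \langle u,g\rangle>\beta|g|^2\quad\text{for all }u\in\Phi_j+B(0,\eta). \tag{4.8}$$
Since $\phi_s(\bar s,0)=0$, we can choose $\tau$ so that $|\nabla f-\bar u_i|\le\eta$ on $K_i\cap B(\bar x,3\tau)$ for all $i$.

Pick $j$ with $\langle v_j,y^k\rangle\le0$. Then $x^k\notin K_j$. Each set $K_i\cap B(\bar x,\tau)$ lies in $B(x^k,\epsilon)$ and occupies the fraction $(\tau/\epsilon)^n/(q+1)$ of it. So with conditional probability at least $\pi_m$, all samples lie in $B(\bar x,\tau)\setminus K_j$ and each $K_i$ with $i\ne j$ receives one. On this event, $g^k$ satisfies (4.8).

Let $0<t\le p(y^k)/3$. The segment $[x^k,x^k+td^k]$ lies in $B(\bar x,2\tau)$, and on it
$$\langle v_j,y\rangle\le t<p(y^k)-t\le p(y).$$
The segment therefore avoids the closure of $K_j$, and $\partial f\subset\Phi_j+B(0,\eta)$ along it. By Lebourg's mean value theorem [Cla83, Theorem 2.3.7] and (4.8), $t$ satisfies (2.1). Hence $t_k\ge\gamma p(y^k)/3$. The decrease in $f$ exceeds $\beta\gamma p(y^k)/(6q)\ge\beta\gamma f(x^k)/(6qL)$. □

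With this $\tau$, let $T$ be the first $k$ such that $x^k\notin B(\bar x,\tau)$, and put $T:=\infty$ if there is none. By (4.4), the algorithm does not stop at any iteration $k<T$.

**Lemma 4.4.** *Let Step 4 use the revised rule. Suppose that either* (a) *$q=1$ and $\log m_k=o(k)$, or* (b) *$m_k\equiv m$. With probability tending to 1 as $x^1\to\bar x$ in $D$, we have $T=\infty$, the values $f(x^k)$ converge R-linearly to 0, and the iterates converge R-linearly to a minimizer.*

*Proof.* Let $\lambda:=1-\beta\gamma/L$ in case (a), and $\lambda:=1-\pi_m\beta\gamma/(6qL)$ in case (b). Put $b_k:=(\lambda^{k-1}f(x^1))^{1/2}$. Then $b_1\to0$ as $x^1\to\bar x$, so we may assume $b_1\le\min\{1,c_0^3\}$. Define
$$E_k:=\{k<T,\ |g^k|\le b_k^{1/3}\},\qquad E_k':=\{k<T,\ f(x^k)>b_k\}.$$
Since $q/\sigma\ge1/2$, (4.5) gives
$$\sum_k\mathbb P(E_k)\le\sum_k(Cm_kb_k^{1/6})^q.$$
The right-hand side is a finite constant times $b_1^{q/6}$, because $m_k$ grows subexponentially.

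In case (a), if no $E_k$ occurs, then no $E_k'$ occurs. Indeed, $f(x^1)\le b_1$. If $k<T$ and $f(x^k)\le b_k$, then $f(x^k)\le c_0b_k^{2/3}\le c_0|g^k|^2$, so Lemma 4.2 gives $f(x^{k+1})\le\lambda b_k\le b_{k+1}$.

In case (b), Lemma 4.3 and the monotonicity of $f(x^k)$ give
$$\mathbb E[f(x^k)1_{\{k<T\}}]\le\lambda^{k-1}f(x^1)=b_k^2.$$
By Markov's inequality, $\sum_k\mathbb P(E_k')\le\sum_kb_k=b_1/(1-\sqrt\lambda)$.

In both cases, with probability tending to 1 none of the events $E_k,E_k'$ occurs. For every $k<T$, the revised rule and (2.1) then yield
$$|x^{k+1}-x^k|\le2t_k<\frac{2f(x^k)}{\beta|g^k|}\le\frac2\beta\,b_k^{2/3}.$$
If $x^1$ is close enough to $\bar x$, these bounds sum to less than $\tau-|x^1-\bar x|$, so $T=\infty$. They also give R-linear convergence of the iterates. Finally, $f(x^k)\le b_k\to0=\min f$. □

The revised rule is admissible in the original algorithm, so Lemma 4.4 is enough to refute (1.1). The last lemma shows that the failure does not depend on this choice.

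**Lemma 4.5.** *Let $f=f_1$ and $q=1$. For almost every $x^1\in B(\bar x,\tau)$, with probability 1 we have $x^k+t_kd^k\in D$ for all $k<T$.*

*Proof.* Draw $x^1$ uniformly from $B(\bar x,\tau)$, and end the run if a candidate $x^k+t_kd^k$ falls outside $D$. Suppose inductively that, on the event that iteration $k<T$ is reached, the law of $x^k$ is absolutely continuous. Then so is the joint law of $x^k$ and the sample points.

Fix the sample points. We have $\nabla f(x^k)=\pm a(x^k)$, where $a(x):=(y,s,0)$. The set $G_k$ is a polygon in the $(s,y)$-plane that does not contain 0. So $g^k$ is either a vertex of $G_k$ or orthogonal to an edge. Hence $d^k=h(x^k)$ for a map $h$ from a finite list determined by the sample points. Each map in the list is either constant or of the form
$$h(x)=\Omega\,\frac{a(x)-u}{|a(x)-u|},$$
where $u$ is 0 or plus or minus a sampled gradient, and $\Omega$ rotates the plane by a multiple of $\pi/2$.

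Each $h$ is real analytic on a connected open set of full measure, and its Jacobian $h'$ tends to 0 as $|(s,y)|\to\infty$. For each $t$, the analytic function $\det(I+th')$ is therefore not identically zero, and so it is nonzero almost everywhere. It follows that preimages of null sets under $x\mapsto x+th(x)$ are null.

There are countably many pairs $(t,h)$ to consider. By Fubini's theorem, the law of $x^k+t_kd^k$ on the event above is absolutely continuous. In particular, this point lies in $D$ almost surely, which completes the induction. Another application of Fubini's theorem gives the assertion for almost every $x^1$. □

We can now state the main results. The first includes every constant sample size.

**Theorem 4.6.** *Let $n\ge2$, $q=1$, $\epsilon>0$ and $\beta,\gamma\in(0,1)$. Let $f$ be $f_1$ or the convex function $f_2$, and let Step 4 use the revised rule. Suppose that $\log m_k=o(k)$ and that (1.2) fails. Then there is $\delta>0$ such that, with probability tending to 1 as $x^1\to\bar x$ in $D$, all of the following hold.*

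(i) *Algorithm 2.1 never stops, and $\{x^k\}$ converges R-linearly to a minimizer.*

(ii) *$\rho_\epsilon(x^k)=0$ for every $k$.*

(iii) *$|g^k|>\delta$ for infinitely many $k$.*

*For $f=f_1$, the same is true under every rule in Step 4, provided $x^1$ lies outside a null set.*

*Proof.* Lemma 4.4(a) and (4.4) give (i) and (ii), together with $T=\infty$. Choose $\theta\in(0,1)$ with $\sum_k\theta^{m_k}=\infty$, and then $\delta>0$ with $C\delta^{1/\sigma}\le1-\theta$. By (4.6),
$$\mathbb P(k<T,\ |g^k|>\delta\,|\,\mathcal F_k)\ge\theta^{m_k}1_{\{k<T\}}.$$
By (P1), statement (iii) holds almost surely on $\{T=\infty\}$. For the last assertion, Lemma 4.5 shows that all rules almost surely generate the same iterates up to time $T$ when given the same samples. □

**Theorem 4.7.** *Let $n\ge2$, $q=n-1$, $f=f_1$ and $m_k\equiv m$, and let Step 4 use the revised rule. With probability tending to 1 as $x^1\to\bar x$ in $D$, statements* (i) *and* (ii) *of Theorem 4.6 hold, and for every $\delta>0$ the set $\{k:|g^k|\le\delta\}$ has upper density at most*
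$$(Cm)^{n-1}\,\delta^{(n-1)^2}.$$
*For the convex function $f_2$, the same holds with the exponent $(n-1)^2/2$.*

*Proof.* Lemma 4.4(b) and (4.4) give (i) and (ii), together with $T=\infty$. For rational $\delta$, apply (P2) and (4.5) to the events $\{k<T,\ |g^k|\le\delta\}$. For other $\delta$, take rational numbers decreasing to $\delta$. □

**Corollary 4.8.** *Let $n\ge2$, fix $\epsilon,\beta,\gamma$, and suppose that $\log m_k=o(k)$. The following are equivalent.*

(a) *Statement (1.1) holds for every $f$ as in section 2 with bounded level sets, every $x^1\in D$ and every rule in Step 4.*

(b) *Statement (1.1) holds for every convex semialgebraic $f$ with bounded level sets and every $x^1\in D$, under the revised rule.*

(c) *Condition (1.2) holds.*

*If $\{m_k\}$ is nondecreasing, these statements are also equivalent to $m_k/\log k\to\infty$.*

*Proof.* Clearly (a) implies (b). Theorem 4.6 shows that (b) implies (c), and Theorem 3.3(iii) shows that (c) implies (a).

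If $m_k/\log k\to\infty$, then $\theta^{m_k}\le k^{-2}$ for large $k$, so (1.2) holds. Conversely, if $\{m_k\}$ is nondecreasing and (1.2) holds, then $k\theta^{m_k}\le\sum_j\theta^{m_j}<\infty$. Thus $\liminf_km_k/\log k\ge1/\log(1/\theta)$. Let $\theta\uparrow1$. □

We close this section by comparing these results with the earlier ones.

*Remark* 4.9.

(i) The proof of [Kiw07, Theorem 3.6] takes an infinite set $J$ on which $|g^k|$ is bounded away from zero. It shows that for large $k\in J$ the tuple of samples avoids a fixed open set, and it assigns this event probability zero. But membership of $k$ in $J$ depends on the samples of iteration $k$. The set $J$ may consist only of iterations with unfavorable samples, as it does in our examples. This objection does not apply to [Kiw07, Theorems 3.3–3.5], where the relevant iterations can be recognized before their samples are drawn.

(ii) In Theorem 4.6, $\rho_\epsilon(x^k)$ vanishes along every subsequence, including one on which $|g^k|>\delta$. This is the counterexample anticipated in [BLO05]. Some other subsequence always has $g^k\to0$, with probability 1, in agreement with [Kiw07, Theorem 3.5].

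(iii) By Theorem 3.3(ii), the algorithm with bounded level sets still terminates almost surely if it is stopped when $|g^k|\le\delta$ for a fixed $\delta>0$. The wait can be long. For $f_1$ in Theorem 4.7, (4.5) bounds the probability that $T=\infty$ and the test is met within $N$ iterations by $N(Cm)^{n-1}\delta^{(n-1)^2}$. On the runs described by that theorem, $f(x^k)\le\delta$ after only $O(\log(1/\delta))$ iterations.

(iv) For a constant sample size, Theorems 3.3(ii) and 4.7 place the worst-case exponent of the density between $(n-1)^2$ and $n^2$. We have not determined its exact value. We also do not know whether the restriction $\log m_k=o(k)$ can be removed from Corollary 4.8.

## 5. Modifications

Statement (1.1) is also claimed for the variants of [Kiw07, section 4]. We treat the two rescaled directions and the simplified algorithm. We do not treat the limited line search when $\nabla f(x^k)$ is kept in $G_k$.

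**5.1. Rescaled search directions.** In [Kiw07, sections 4.1 and 4.2], the direction is $d^k:=-g^k$ or $d^k:=-\epsilon g^k/|g^k|$. The required decrease is $\beta t|d^k||g^k|$, and the perturbation in Step 4 is at most $t_k|d^k|$. In terms of the step length $t|d^k|$, the only change is that the first trial length is $|g^k|$ or $\epsilon$ instead of 1.

The first trial length enters section 4 in two places, apart from Lemma 4.5. Lemma 4.2 needs $t$ to be smaller than it, which (4.7) ensures. Lemma 4.3 needs it to be at least $p(y^k)/3$, which follows from $p(y^k)\le\tau\le\min\{\epsilon/2,1/(2q)\}$ and (4.8). Hence Theorem 4.6, without its last sentence, and Theorem 4.7 hold for both variants.

In section 3, replace $\ell$ in the definition of $A_\delta(x)$ by the largest trial length not exceeding $\epsilon/2$. When $|g|>\delta$, this length is at least $\min\{\delta,\gamma\epsilon/2\}$ for the first variant and at least $\gamma\epsilon/2$ for the second. Use these lower bounds for $\ell$ in the definitions of $r$ and $\alpha$. The proofs then give Theorem 3.3 for both variants, except that for $d^k=-g^k$ the term $\delta^n$ in part (ii) becomes $\delta^{2n}$. Consequently, Corollary 4.8 holds for both variants with the same threshold.

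**5.2. The simplified algorithm.** The variant of [Kiw07, Remark 4.5(iii)] may start at any point and forms $G_k$ from the $m$ sampled gradients only. It takes a null step when a limited line search fails. Here (1.1) fails in the strongest sense.

Take $f=f_2$ with $q=1$, and start at the minimizer $\bar x$. Every trial step is rejected, so $x^k\equiv\bar x$ and the vectors $g^k$ are independent and identically distributed. They are almost surely nonzero, because $g^k_s>0$. With probability $2^{-m}$ all samples have $y>0$, and then $|g^k|\ge1$. Thus, with probability 1, the algorithm never stops and $\limsup_k|g^k|\ge1$.
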